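# Hamiltonian Descent Is Necessary: A Converse Theorem for Smooth, Nondegenerate Optimizers with Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as heavy ball, Adafactor and H-Fac have been justified by showing that the loss, plus an energy stored in the optimizer state, decreases along their continuous-time flow. This Hamiltonian structure has served as a sufficient condition, found by hand for each method. We prove that it is necessary. Our setting consists of smooth, time-invariant flows without weight decay that have exponentially fading memory and satisfy two nondegeneracy conditions, one of which requires at least four parameters. If such an optimizer has no Hamiltonian, then on some smooth reparameterization of $\frac12\|W\|^2$ it falls into a stable periodic orbit, starting from zero state and an open set of weights. Nonconvergence persists for all sufficiently small step sizes. In this class, having a Hamiltonian is equivalent to never exceeding the initial loss from zero state. It is also equivalent to converging from zero state on every smooth coercive loss once an arbitrarily small gradient descent term is added. As applications, we characterize convergent normalized momentum flows under the same conditions, and show that a smoothed factorized sign method can cycle at its default momentum coefficient.

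## 1. INTRODUCTION

Many recent optimizers come from altering the state of an existing one. The state may be factorized, projected onto a subspace, or normalized before it reaches the weights. Such changes save memory or improve conditioning, but each needs a new argument that training still converges.

Hamiltonian descent supplies such arguments. One passes to the small-step limit and looks for an energy $R$ of the optimizer state $S$ such that $f(W)+R(S)$ decreases on every loss $f$. Nguyen et al. (2025) found an energy for Adafactor with momentum and used the same principle to design the memory-efficient optimizer H-Fac. They motivate the principle by the requirement that an optimizer should converge when its steps are small. They also set aside a simpler factorized method because an energy for it appeared difficult to derive.

This leaves a basic question: **does requiring a Hamiltonian exclude optimizers that converge?** A convergent method might need a different Lyapunov function on every loss, with no common energy behind them. The design principle would then be unnecessarily restrictive.

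We show that this cannot happen in a broad class. All results concern smooth, time-invariant optimizers without weight decay that satisfy the fading-memory and nondegeneracy assumptions (A1)–(A3) of Section 3. Our contributions are as follows:

- We prove that an optimizer without a Hamiltonian has an attracting periodic orbit on a reparameterized quadratic. This loss has one critical point and satisfies the Polyak–Łojasiewicz inequality. Small steps and small gradient errors do not remove the failure (Theorem 1).
- We characterize Hamiltonian descent by its behavior from zero state. It is equivalent to the absence of overshoot. It is also equivalent to convergence on all coercive losses after arbitrarily small damping, in continuous time or with small discrete steps (Theorem 2).
- We prove that every loss-independent bound on accumulated stationarity error by the initial optimality gap has a Hamiltonian proof with the same constant (Theorem 3).
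- We apply these results to normalized and factorized momentum. In particular, two normalizations can each converge while their composition cycles.

These are worst-case statements. The loss in Theorem 1 depends on the optimizer and its hyperparameters, and we do not bound its condition number.

**Organization.** Section 2 reviews related work, and Section 3 defines the setting. Section 4 states the main results, Section 5 applies them, and Section 6 discusses their limits. The main proofs are in the Supplementary Materials.

**Notations.** We identify an $m\times n$ weight matrix with a vector in $\mathbb R^d$, where $d=mn$. Norms are Euclidean, and smooth means $C^\infty$. A loss is coercive if its sublevel sets are compact. A diffeomorphism is compactly supported if it is the identity outside a compact set.

## 2. RELATED WORKS

Energy functions have been used to design and analyze momentum methods (Maddison et al., 2018), Adam (Barakat and Bianchi, 2021), Lion (Chen et al., 2023), subspace methods (Liang et al., 2024), factorized methods (Nguyen et al., 2025) and Muon (Mustafi et al., 2026). These works derive convergence from an energy. We prove the reverse implication.

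The closest ideas come from dissipativity theory. Willems (1972) constructs a storage function from the largest amount of work that can be extracted from a system. Our Proposition 1 is that construction. Hu and Lessard (2017) apply dissipativity to optimization. Converse passivity theorems show that a system which is stable against every passive environment must itself be passive (Colgate and Hogan, 1988; Khong and van der Schaft, 2018). Their environments may have their own dynamics. Ours must be the gradient of one fixed function, with a single critical point. Kharitenko and Scherer (2024) prove a related exactness result for linear systems with slope-restricted feedback when the dimension is unrestricted.

Classical converse Lyapunov theorems, such as that of Wilson (1969), treat one dynamical system at a time, so their functions depend on the loss. Taylor et al. (2018) decide whether a quadratic Lyapunov function exists for a linear method. Cycles have been constructed for heavy ball and other fixed-step methods (Lessard et al., 2016; Goujaud et al., 2023). We borrow the strategy of prescribing an orbit and then fitting a loss to it. Here the optimizer is nonlinear, and the cycle is deduced from the absence of an energy.

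## 3. BACKGROUND

### 3.1 Optimizer Flows

We study the continuous-time form of the general optimizer considered by Nguyen et al. (2025):

$$
\dot W_t=\varphi(S_t,G_t),\qquad \dot S_t=\gamma(S_t,G_t),\qquad G_t=\nabla f(W_t). \tag{1}
$$

The state lies in an open set $\mathcal S\subset\mathbb R^k$ containing $0$. The maps $\varphi$ and $\gamma$ are smooth and vanish at $(0,0)$. We call $S=0$ the *rest state*.

The *Euler scheme* advances $(W,S)$ by $h(\varphi,\gamma)$ at each step. For $\eta>0$, the *damped optimizer* replaces $\varphi$ by $\varphi-\eta G$.

We can also drive the first two equations in (1) by a *signal*, meaning any piecewise continuous function $G_t$. A signal need not come from a loss. We make three assumptions.

**(A1) Fading memory.** For every $B$ and compact $K\subset\mathcal S$, there are a compact $K'\subset\mathcal S$ and constants $C,c>0$ with the following property. Under any common signal bounded by $B$, states starting in $K$ remain in $K'$ and satisfy
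$$
\|S_t-S'_t\|\le Ce^{-ct}\|S_0-S'_0\|.
$$

In particular, all eigenvalues of $\partial_S\gamma(0,0)$ have negative real part. With derivatives evaluated at $(0,0)$, put
$$
L=\partial_S\varphi\,(\partial_S\gamma)^{-1},\qquad P=L\,\partial_G\gamma-\partial_G\varphi .
$$
Taylor expansion gives
$$
\dot W=-PG+L\dot S+O(\|S\|^2+\|G\|^2). \tag{2}
$$

**(A2) Descent near rest.** The matrix $P+P^\top$ is positive definite. Thus a small constant gradient eventually produces downhill motion.

For the last assumption, set $\varphi_1=\varphi$. As long as $\varphi_j$ does not depend on $G$, set $\varphi_{j+1}=(\partial_S\varphi_j)\gamma$. Then $\varphi_j$ is the $j$-th time derivative of $W$.

**(A3) Responsiveness.** There is a first index $r$ for which $\varphi_r$ depends on $G$. Write $J=\partial_G\varphi_r$. If $r=1$, then $J$ has rank at least four everywhere. If $r\ge2$, then for each $S$ it has rank at least four at some $G$. In particular, $d\ge4$.

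**Examples.** Exponential moving averages of smooth functions of the gradient satisfy (A1). Consider heavy ball, Adam with denominator $\sqrt{V+\epsilon}$, and Adafactor with momentum. We keep the smoothing constants, omit clipping, and shift the rest state to zero. These flows have $r=2$, and both $P$ and $-J(S,0)$ are positive diagonal matrices. They satisfy all three assumptions when $d\ge4$.

The smoothed H-Fac flow has $r=1$. On matrices with zero row and column sums, its $J$ acts as a negative diagonal matrix, so (A3) holds for $m,n\ge3$. Let $\Pi_1,\Pi_2$ be the row and column averaging projections, and let $\alpha>0$ be the momentum decay rate. Then $P$ is a positive multiple of
$$
I+\tfrac12(\alpha^{-1}-1)\big(\Pi_1/\sqrt n+\Pi_2/\sqrt m\big)\succ0 .
$$

### 3.2 Hamiltonian Descent and Work

**Definition 1.** Let $\psi:\mathbb R^d\to[0,\infty)$ be continuous. A *Hamiltonian with dissipation $\psi$* is a function $\mathcal H(W,S)=f(W)+R(S)$, where $R:\mathcal S\to[0,\infty]$ is independent of $f$ and $R(0)=0$, such that
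$$
\mathcal H(W_T,S_T)+\int_0^T\psi(\nabla f(W_t))\,dt\le\mathcal H(W_0,S_0) \tag{3}
$$
along every trajectory on every smooth loss. The optimizer is a *Hamiltonian descent* if this holds with $\psi=0$.

The energy is automatically finite along trajectories from rest. Define the *work* of a signal applied from state $S$ by
$$
\mathcal A_T(S,G)=\int_0^T\langle G_t,\dot W_t\rangle\,dt .
$$
When the signal comes from a loss, its work is $f(W_T)-f(W_0)$.

**Proposition 1 (after Willems, 1972).** *Assume (A1). A Hamiltonian with dissipation $\psi$ exists if and only if every signal satisfies*
$$
\mathcal A_T(0,G)+\int_0^T\psi(G_t)\,dt\le0. \tag{4}
$$
*In that case $R$ can be chosen so that every signal and initial state satisfy*
$$
R(S_T)+\mathcal A_T(S_0,G)+\int_0^T\psi(G_t)\,dt\le R(S_0). \tag{5}
$$
*For each $B$, there is also a finite, locally Lipschitz energy $R_B$ satisfying (5) for signals bounded by $B$.*

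Wherever $R_B$ is differentiable, (5) gives the usual pointwise inequality
$$
\langle\nabla R_B,\gamma\rangle+\langle G,\varphi\rangle\le-\psi(G)\qquad(\|G\|\le B).
$$

## 4. THE CONVERSE OF HAMILTONIAN DESCENT

We first show that an optimizer without a Hamiltonian fails on a loss with no spurious critical points. We then derive exact characterizations of Hamiltonian descent and of its rates.

### 4.1 Optimizers without a Hamiltonian cycle

A *warped quadratic* is a loss
$$
f(W)=\tfrac12\|\Phi(W)\|^2,
$$
where $\Phi$ is a compactly supported diffeomorphism of $\mathbb R^d$. It is coercive, has a Lipschitz gradient, and has exactly one critical point. Since $D\Phi$ is uniformly invertible, it also satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge cf$ for some $c>0$. Gradient flow therefore minimizes it at an exponential rate.

**Theorem 1.** *Suppose that an optimizer satisfies (A1)–(A3) and is not a Hamiltonian descent. There are a warped quadratic $f$, a nonempty open set $U\subset\mathbb R^d$, and constants $h_0,c_0>0$ such that:*

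1. *The flow has an exponentially attracting periodic orbit whose basin contains $U\times\{0\}$.*
2. *Every trajectory from $U\times\{0\}$ has $\|\nabla f(W)\|\ge c_0$ at all times. The same holds for the Euler scheme with arbitrary steps in $(0,h_0]$ and arbitrary gradient errors of norm at most $h_0$.*

*Consequently, under (A1)–(A3), an optimizer that converges from rest on every warped quadratic, even from only almost every initial weight, is a Hamiltonian descent.*

**Outline of the proof.** Proposition 1 provides a signal that does positive work. We insert it into a path that leaves a degenerate critical point and returns from the other side. Mixing it with a signal of negative work makes the total work zero. After a perturbation removes self-intersections, the signal is the gradient of one loss along the path.

The optimizer spends a long time near the critical point, where all transverse directions contract. This overcomes any instability elsewhere on the path. Removing the critical point then leaves an attracting periodic orbit, by the saddle-node loop mechanism of Shilnikov (1963). Finally, the loss extends from the path to a warped quadratic. Appendices B and C give the details.

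### 4.2 A characterization of Hamiltonian descent

Monotonicity of $\mathcal H$ does not itself exclude motion at constant energy. An arbitrarily small amount of damping removes this possibility.

**Theorem 2.** *Under (A1)–(A3), the following are equivalent.*

1. *The optimizer is a Hamiltonian descent.*
2. *On every smooth loss, every trajectory from rest satisfies $f(W_t)\le f(W_0)$.*
3. *For every $\eta>0$ and every smooth coercive loss, every trajectory of the damped optimizer from rest satisfies $\nabla f(W_t)\to0$.*
4. *For every $\eta>0$, every smooth coercive loss and every $W_0$, the damped Euler scheme from rest satisfies $\nabla f(W_j)\to0$ for all sufficiently small constant steps.*

In particular, a single trajectory of the flow that starts at rest and rises above its initial loss implies a stable cycle on some warped quadratic.

### 4.3 Rates have Hamiltonian proofs

**Theorem 3.** *Assume (A1) and (A3). Let $\psi\ge0$ be continuous and vanish exactly at $0$. The bound*
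$$
\int_0^T\psi(\nabla f(W_t))\,dt\le f(W_0)-\inf f \tag{6}
$$
*holds along all trajectories from rest, on all smooth losses bounded below, if and only if a Hamiltonian with dissipation $\psi$ exists.*

For $\psi(G)=c\|G\|^2$, this is the usual $O(1/T)$ bound on the average squared gradient. A Hamiltonian proof therefore attains the best constant that is independent of the loss.

Applying (4) to a short constant signal gives $\psi(G)\le-\langle G,\varphi(0,G)\rangle$. Thus a guarantee of the form (6), which has no dependence on curvature, requires the current gradient to enter the weight update directly, as it does in H-Fac.

## 5. APPLICATIONS

### 5.1 Normalized Momentum

Consider the flow
$$
\dot M=\alpha(G-M),\qquad \dot W=-N(M),\qquad \alpha>0. \tag{7}
$$
Chen et al. (2023) analyze maps of the form $N=\nabla K$. The next result shows that the gradient structure is necessary.

**Corollary 1.** *Let $N$ be smooth, with $N(0)=0$, $DN(0)+DN(0)^\top\succ0$, and $\operatorname{rank}DN\ge4$ everywhere. Suppose that $\langle M,N(M)\rangle>0$ for $M\ne0$. Then (7) has $\nabla f(W_t)\to0$ from rest on every smooth coercive loss if and only if $N$ is a gradient field. Otherwise the conclusions of Theorem 1 hold, for every $\alpha>0$.*

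*Proof.* Assumptions (A1)–(A3) hold with $P=DN(0)$ and $J=-\alpha DN$. If $N=\nabla K$ and $K(0)=0$, then $K\ge0$ and
$$
\frac d{dt}\big(f+K/\alpha\big)=-\langle M,N(M)\rangle .
$$
Trajectories are bounded, and LaSalle's principle gives $M\to0$ and $G\to0$.

Otherwise there is a smooth loop $m:[0,1]\to\mathbb R^d$, based at zero, with $\oint\langle N(m),dm\rangle<0$. The signal $G=M+\dot M/\alpha$ produces $M_t=m(t/T)$. Its work is
$$
-\frac1\alpha\oint\langle N(m),dm\rangle-T\int_0^1\langle m,N(m)\rangle\,du,
$$
which is positive for small $T$. Apply Proposition 1 and Theorem 1. ∎

For example, let $m,n\ge2$ and $\epsilon>0$, and define
$$
\operatorname{Row}(M)_{ij}=\frac{M_{ij}}{\sqrt{\epsilon+\sum_lM_{il}^2}} .
$$
Define $\operatorname{Col}$ in the same way using columns. Each map is the gradient of a function with positive definite Hessian, and each gives a convergent flow (7). Alternating such normalizations is used in stateless optimization (Scetbon et al., 2025).

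With momentum, the composition $N=\operatorname{Col}\circ\operatorname{Row}$ can cycle. It meets the hypotheses of Corollary 1. At the matrix with $M_{11}=M_{21}=M_{22}=1$ and all other entries zero,
$$
\frac{\partial N_{11}}{\partial M_{22}}\ne0=\frac{\partial N_{22}}{\partial M_{11}},
$$
so it is not a gradient field.

### 5.2 Factorized Sign Momentum

For $n\times n$ weights, the factorized momentum flow of Nguyen et al. (2025), with the same nonlinearity $\sigma$ in both terms, is
$$
\begin{aligned}
\dot W&=-\sigma\big(G+\beta(u-G\mathbf 1/n)\mathbf 1^\top\big)-\sigma\big(G+\beta\mathbf 1(v-G^\top\mathbf 1/n)^\top\big),\\
\dot u&=G\mathbf 1/n-\alpha u,\qquad \dot v=G^\top\mathbf 1/n-\alpha v .
\end{aligned}
$$
They verify a Hamiltonian when $\sigma$ is the identity. Their signFSGD algorithm takes $\sigma$ to be the sign function and $\beta=0.9$.

**Corollary 2.** *Let $\sigma(z)=z/\sqrt{z^2+\epsilon}$ entrywise. If $\alpha,\epsilon>0$, $n\ge3$ and $\frac{n}{2(n-1)}<\beta<1$, this flow has no Hamiltonian, and the conclusions of Theorem 1 hold. This includes $\beta=0.9$.*

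*Proof.* Assumption (A1) is immediate, and
$$
P=\epsilon^{-1/2}\big[2I+\beta(\alpha^{-1}-1)(\Pi_1+\Pi_2)\big]\succ0 .
$$
On matrices with zero row and column sums, $J$ acts as a negative diagonal matrix. Its rank is therefore at least $(n-1)^2\ge4$.

Choose $a$ with $\frac n{2(n-1)}<a<\beta$. Let $G$ have off-diagonal entries $a$ and diagonal entries $n-(n-1)a$. All its row and column means equal one. The matrix $G-\beta\mathbf 1\mathbf 1^\top$ is positive on the diagonal and negative elsewhere. Hence
$$
\lim_{s\to\infty}\langle G,\varphi(0,sG)\rangle=2n\big(2(n-1)a-n\big)>0 .
$$
For large $s$, the constant signal $sG$ does positive work from rest over a short interval. ∎

### 5.3 Different Optimizers on Different Layers

Convergence of two optimizers separately does not obviously say anything about a loss that couples their parameters. The converse theorem supplies the connection.

**Corollary 3.** *Suppose that finitely many optimizers satisfy (A1)–(A3), and that each converges from rest on all warped quadratics in its own dimension. Running them on separate blocks of a joint loss is a Hamiltonian descent. Statements 3 and 4 of Theorem 2 hold for this combination.*

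*Proof.* By Theorem 1 and Proposition 1, each optimizer has an energy satisfying (5). Their sum is an energy for the combination. The implications from statement 1 in Theorem 2 use only (A1). ∎

### 5.4 Convex Losses Do Not Suffice

Warped quadratics cannot be replaced by convex losses in Theorem 1. Consider
$$
\dot Y=20G-Y-2X,\qquad \dot X=2Y-X,\qquad \dot W=-G-\dot Y .
$$
For $d\ge4$, this optimizer satisfies (A1)–(A3), with $P=I$ and $J=-21I$. For any point $W^*$,
$$
\frac d{dt}\left[\frac{\|W+Y-W^*\|^2}{2}+\frac{\|X\|^2+\|Y\|^2}{40}\right]
=-\langle G,W-W^*\rangle-\frac{\|X\|^2+\|Y\|^2}{20}.
$$
LaSalle's principle gives $G\to0$ on every smooth convex loss with a minimizer $W^*$.

However, the transfer function from $G$ to $-\dot W$ equals $-1+6i$ at frequency one. A long sinusoidal signal therefore does positive work, and there is no Hamiltonian. When $d=1$, the same identity proves convergence on every warped quadratic, so some restriction on the dimension is also necessary.

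## 6. CONCLUSION

For smooth flows satisfying (A1)–(A3), requiring a Hamiltonian excludes no optimizer that converges on all warped quadratics. A proposed optimizer in this class either has an energy or admits a signal of positive work, and the second alternative produces a stable cycle.

Our results do not cover weight decay, exact sign maps, or dimensions two and three. They concern small steps and do not give a converse at a prescribed step size and smoothness constant. It also remains open how well conditioned the counterexample can be made.

---

# Supplementary Materials

We say that signals *approximate* $G$ on a compact interval if they are uniformly bounded and converge to $G$ in $L^1$. By Gronwall's inequality, their states, weights and running work then converge uniformly. The integrals of $\psi(G_t)$ also converge.

## A. PROOF OF PROPOSITION 1

Suppose that a Hamiltonian exists. Applying (3) to linear losses gives (5) for constant signals from any state. Summing over consecutive pieces, and using $R\ge0=R(0)$, gives (4) for piecewise constant signals. Approximation gives (4) in general.

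Conversely, assume (4) and define
$$
R_B(S)=\sup\left\{\mathcal A_T(S,G)+\int_0^T\psi(G_t)\,dt:\ T\ge0,\ \|G_t\|\le B\right\}.
$$
Taking $T=0$ gives $R_B\ge0$, and (4) gives $R_B(0)=0$. On any compact set containing zero, (A1) gives
$$
|\mathcal A_T(S,G)-\mathcal A_T(S',G)|\le C\|S-S'\|\int_0^Te^{-ct}\,dt .
$$
Hence $R_B$ is finite and locally Lipschitz. Concatenating signals proves (5) for $R_B$. The increasing limit $R=\sup_BR_B$ satisfies (5) for all signals, and therefore satisfies (3). ∎

## B. FROM SIGNALS TO LOSSES

Throughout this section we assume (A1) and (A3).

### B.1 Removing self-intersections

**Lemma 1.** *Let $G_\lambda(t)$ be smooth for $\lambda\in[0,1]$ and $t\ge a$, with a common initial condition at time $a$. Fix $a<a'<b$, and let $Z$ be a finite union of points and smooth curves. There are smooth families $\widetilde G_\lambda$, differing from $G_\lambda$ only on a compact subset of $(a,b+1)$, such that:*

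1. *They approximate $G_\lambda$ uniformly in $\lambda$, and their responses $(\widetilde W,\dot{\widetilde W},\widetilde S)$ converge uniformly on compact intervals.*
2. *For every $\lambda$ and $t\in[a',b]$,*
$$
\dot{\widetilde W}_\lambda(t)\ne0,\qquad \widetilde W_\lambda(t)\notin Z\cup\widetilde W_\lambda([a,t)).
$$
3. *The signal $\widetilde G_\lambda(t)$ is nonzero on $[a',b]$ and wherever $G_\lambda(t)$ is nonzero.*

*If $r=1$, the signals converge uniformly, and (A3) is needed only along the original family.*

*Proof.* On the compact set where $a\le s\le t$ and $a'\le t\le b$, consider the secant velocity
$$
\Sigma(\lambda,s,t)=\int_0^1\dot W_\lambda(s+u(t-s))\,du .
$$
We first find, for each $(\lambda,s,t)$, a scalar bump $\kappa$ such that the derivative of $\Sigma$ under the variations $\delta G=\kappa\xi$, $\xi\in\mathbb R^d$, has rank at least four.

*Case $r=1$.* Take $\kappa\ge0$ supported in $[t-\nu,t+\nu]$, nondecreasing up to $t$, with $\kappa(t)=1$. For $u\le t$, the variational equation gives $\|\delta S_u\|\le C\nu\kappa(u)\|\xi\|$. Thus
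$$
\delta\dot W_u=\kappa(u)\big(J(S_t,G_t)+O(\nu)\big)\xi .
$$
The derivative of $\Sigma$ is a positive multiple of $J(S_t,G_t)+O(\nu)$. It has rank at least four for small $\nu$.

*Case $r\ge2$.* Let $K$ be a compact neighborhood of the original states on $[a,b+1]$. By compactness, there are vectors $g_1,\dots,g_p$ and $\sigma_0>0$ such that, for each $S\in K$, some $J(S,g_i)$ has fourth singular value at least $\sigma_0$.

Fix a small $\nu<a'-a$. Using smooth cutoffs, modify the signals so that each window $[t-\nu,t]$, $t\in[a',b]$, contains an interval on which the signal equals $g_i$, for every $i$. The modified times can have arbitrarily small total measure, and the bound on the signals is independent of $\nu$. Since $\varphi$ does not depend on $G$, this changes $(W,\dot W,S)$ arbitrarily little.

Choose $g_i$ for the state $S_t$. Take a nonzero $\kappa\ge0$ supported in the corresponding interval of $[t-\nu,t]$, and put $\bar\kappa(u)=\int_a^u\kappa$. For $u\le t$, the variational equation gives
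$$
\delta S_u=\bar\kappa(u)\big(\partial_G\gamma(S_t,g_i)+O(\nu)\big)\xi .
$$
Since $W^{(r-1)}=\varphi_{r-1}(S)$, it follows that
$$
\delta W^{(r-1)}_u=\bar\kappa(u)\big(J(S_t,g_i)+O(\nu)\big)\xi .
$$
The constants depend only on $K$ and the bound on the signals. Integrating $r-2$ times and averaging over $[s,t]$ gives a positive multiple of $J(S_t,g_i)+O(\nu)$. This has rank at least four if $\nu$ was chosen small enough.

*General position.* The rank condition is open, so finitely many bumps suffice for all $(\lambda,s,t)$. Add one further bump that is positive exactly on an open interval $I$. Choose $I$ compactly contained in $(a,b+1)$ and containing $[a',b]$ and all earlier modifications and bump supports.

Add $\sum_j\kappa_j\theta_j$ to the signals. For small $\theta$, the derivative $\partial_\theta\Sigma$ has rank at least four everywhere. The zeros of $\Sigma$ therefore lie locally in submanifolds of codimension four in $(\theta,\lambda,s,t)$-space. Their projection to $\theta$-space has measure zero.

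The same dimension count applies to $\widetilde W_\lambda(t)-z(u)$ for each curve or point $z$ in $Z$, because
$$
\widetilde W_\lambda(t)=W_a+(t-a)\Sigma(\lambda,a,t).
$$
It also applies to $\widetilde G_\lambda(t)$ on $I$. Choose an arbitrarily small $\theta$ outside these null sets. ∎

### B.2 Fitting a loss

**Lemma 2.** *Let $I$ be $(0,T]$ or $\mathbb R$. Let $W:I\to\mathbb R^d\setminus\{p\}$ be a smooth injective immersion tending to $p$ at each open end of $I$. Let $G_t$ and $F_t$ be smooth, with $\dot F=\langle G,\dot W\rangle$. Suppose that a smooth function $q$ has value $F_t$ and gradient $G_t$ at $W_t$ whenever $W_t$ is near $p$. Then some smooth loss equals $q$ near $p$ and has these values and gradients for all $t\in I$.*

*Proof.* Each point of the curve has a neighborhood meeting the curve only in a short arc. Extend the arc slightly if the point is an endpoint, and let $\tau(X)$ be the parameter of the nearest point on it. The function
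$$
F_{\tau(X)}+\langle G_{\tau(X)},X-W_{\tau(X)}\rangle
$$
has value $F_t$ at $W_t$. Its gradient there is
$$
G_t+\big(\dot F_t-\langle G_t,\dot W_t\rangle\big)\nabla\tau=G_t .
$$
Patch these functions and $q$ by a partition of unity. Their values and gradients agree on the curve, so patching preserves both. ∎

**Lemma 3.** *Every signal on $[0,T]$ can be approximated by gradient signals of trajectories from rest on smooth losses. These losses can be chosen with $\inf f$ arbitrarily close to $\min_{t\le T}f(W_t)$.*

*Proof.* By (A3), there is $g$ with $v=\varphi_r(0,g)\ne0$. Approximate the signal by a smooth one that equals $g$ near time zero. Since $\varphi_j(0)=0$ for $j<r$,
$$
\dot W_t=\frac{t^{r-1}}{(r-1)!}\,v+O(t^r).
$$
Choose $0<a<a'$ so small that $G_t=g$ and $\langle v,\dot W_t\rangle>0$ on $(0,a']$.

Apply Lemma 1 with $b=T$ and $Z=W([0,a])$. Monotonicity on $(0,a']$ is preserved, so the resulting curve is injective on $[0,T]$ and immersed on $(0,T]$. Apply Lemma 2 with $q(X)=\langle g,X-W_0\rangle$ and with $F_t$ equal to the running work. Finally, cut the loss off to zero outside a sufficiently thin neighborhood of the curve. ∎

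### B.3 Extending to a warped quadratic

**Lemma 4.** *Let $d\ge4$, let $\Gamma$ be a smooth embedded circle, and let $g$ be smooth with $\nabla g\ne0$ on $\Gamma$. There are a point $c$, a constant $C$ and a compactly supported diffeomorphism $\Phi$ such that $g+C=\frac12\|\Phi-c\|^2$ near $\Gamma$.*

*Proof.* Parametrize $\Gamma$ regularly by $X_t$. For almost every sufficiently small vector $u$, the field $n_t=\nabla g(X_t)+u$ is nowhere tangent to $\Gamma$ and satisfies $\langle\nabla g(X_t),n_t\rangle>0$.

Choose $c$ outside all secant lines of $\Gamma$ and all planes $X_t+\operatorname{span}(\dot X_t,n_t)$. Both families sweep out null sets, since each is described by three parameters. Translate so that $c=0$. Radial projection now embeds $\Gamma$ in the sphere, and $\dot X_t,n_t,X_t$ are linearly independent.

Choose smooth linear maps $K_t$ with
$$
K_t\dot X_t=0,\qquad K_tX_t=n_t,\qquad K_tn_t=-X_t .
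$$
Let $\tau$ be the nearest-point parameter near $\Gamma$, and cut off the vector field $Y\mapsto K_{\tau(Y)}(Y-X_{\tau(Y)})$ outside a tubular neighborhood. This field vanishes on $\Gamma$ and has derivative $K_t$ there. Its time-$\pi/2$ map $\Theta$ fixes $\Gamma$ and satisfies $D\Theta(X_t)X_t=n_t$. Thus $\tilde g=g\circ\Theta+C$ has positive radial derivative near $\Gamma$. Choose $C$ so that it is also positive there.

Use polar coordinates $(\varrho,\vartheta)$. Each ray meets $\Gamma$ at most once. On a ray $\vartheta_0$ that meets it, extend the local values of $\tilde g$ to a function $e(\varrho)$ with $e'>0$ that equals $\varrho^2/2$ near zero and infinity. On nearby rays use
$$
e(\varrho)+\chi(\varrho)\big(\tilde g(\varrho,\vartheta)-\tilde g(\varrho,\vartheta_0)\big),
$$
where $\chi$ is a cutoff equal to one near the intersection. Away from the radial projection of $\Gamma$, use $\varrho^2/2$.

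A finite partition of unity on the sphere now gives a smooth function $\hat g$. It equals $\tilde g$ near $\Gamma$, has positive radial derivative away from zero, and equals $\|Y\|^2/2$ near zero and infinity. Hence
$$
\Psi(Y)=\sqrt{2\hat g(Y)}\,\frac{Y}{\|Y\|},\qquad \Psi(0)=0,
$$
is a compactly supported diffeomorphism. Take $\Phi=\Psi\circ\Theta^{-1}$. ∎

## C. PROOF OF THEOREM 1

We use three standard facts about smooth vector fields.

- **Center manifolds** (Vanderbauwhede, 1989). Suppose that an equilibrium has a simple eigenvalue zero and that all other eigenvalues have negative real part. There is a locally invariant $C^3$ curve $\mathcal C$ tangent to the kernel. There is also a continuous local projection $\pi$ onto $\mathcal C$ such that $\|z_t-(\pi z)_t\|\le Ce^{-ct}\operatorname{dist}(z,\mathcal C)$, provided the orbit of $\pi z$ stays near the equilibrium.
- **Persistence** (Fenichel, 1971; Hirsch et al., 1977). Suppose that a compact invariant $C^1$ manifold contracts exponentially in its normal directions, faster than in any tangent direction. Every sufficiently $C^1$-close field has a $C^1$-close invariant manifold. It exponentially attracts all orbits that stay in a fixed neighborhood of the original one.
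- **Trapping neighborhoods** (Wilson, 1969). An asymptotically stable compact invariant set has a smooth Lyapunov function whose derivative is strictly negative off the set. Its small sublevel sets form arbitrarily thin compact neighborhoods.

### C.1 A degenerate critical point

Write $W=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $e_1$ be the $x$ direction. Consider the optimizer on
$$
q(x,y)=\frac\mu2\|y\|^2-\frac{x^3}{3}.
$$
Its linearization at $(W,S)=(0,0)$ does not depend on $x$. Let $\tilde y$ be the $y$ component of $W-LS$. By (2), the remaining linearized equations are
$$
\dot{\tilde y}=-\mu P_{yy}\tilde y+O(\mu\|S\|),\qquad
\dot S=\partial_S\gamma(0,0)S+O(\mu\|\tilde y\|+\mu\|S\|).
$$
Add $\|\tilde y\|^2$ to a quadratic Lyapunov function for $\partial_S\gamma(0,0)$. By (A2), the derivative of the sum is at most
$$
-c\mu\|\tilde y\|^2-c\|S\|^2+C\mu\big(\|\tilde y\|\|S\|+\|S\|^2\big).
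$$
Fix $\mu>0$ small enough to make this negative definite. The center manifold theorem then applies, with kernel spanned by $(e_1,0)$.

On $\mathcal C$ we have $(y,S)=O(x^2)$. Thus $G,\dot x=O(x^2)$ and $(\dot y,\dot S)=O(|x|^3)$. Multiplying (2) by $e_1^\top P^{-1}$ gives
$$
\dot x=\frac{x^2}{(P^{-1})_{11}}+O(|x|^3),\qquad (P^{-1})_{11}>0 .
$$
The half of $\mathcal C$ with $x>0$ is therefore an *outgoing orbit*, tending to the equilibrium as $t\to-\infty$.

Call an orbit *incoming* if it enters the small open set on which $\pi z$ has negative $x$ coordinate. Along its shadow on $\mathcal C$, the quantities $-x$ and $\dot x$ have orders $1/t$ and $1/t^2$. These dominate the exponentially small shadowing error. An incoming orbit therefore tends to the equilibrium and eventually satisfies
$$
x<0,\qquad \dot x>0,\qquad (y,S)=O(x^2),\qquad \frac{d(y,S)}{dx}=O(|x|). \tag{8}
$$
Being incoming is an open condition on the initial point, and these conclusions hold locally uniformly. For small $\rho>0$, every point $(-\rho e_1,0)+O(\rho^2)$ starts an incoming orbit.

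### C.2 A family of loops

A *loop* is a smooth signal on $\mathbb R$, together with a response that follows the outgoing orbit on $q$ at all sufficiently negative times and an incoming orbit on $q$ at all sufficiently positive times. Its total work is finite, since the work on each tail is a difference of values of $q$.

By Proposition 1, some signal $G^+$ does positive work from rest. A small constant signal $g$ applied for time $T$ does work
$$
-T\langle g,Pg\rangle+O(\|g\|^2)+O(T\|g\|^3),
$$
by (2). Hence some signal $G^-$ does negative work. By approximation, take both signals smooth and compactly supported in a common interval.

For small $\rho$ and $\lambda\in[0,1]$, construct a loop as follows.

1. Follow the outgoing orbit until time zero, chosen so that $x_0=\rho$. Fade the signal to zero over one unit of time.
2. Apply $(1-\lambda)G^-+\lambda G^+$.
3. Apply zero signal for time $\tau=\rho^{-2}$. The state becomes $O(e^{-c\tau})$. The resulting weight $X_\lambda$ is smooth in $\lambda$ and bounded independently of $\rho$.
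4. For a further time $\tau$, apply
$$
G_u=\tau^{-1}\kappa(u/\tau)P^{-1}(X_\lambda+\rho e_1),
$$
where $\kappa$ is a fixed bump in $(0,1)$ with integral one. Both $G$ and $S$ are $O(1/\tau)$. By (2), the endpoint is $(-\rho e_1,0)+O(\rho^2)$, and the work is $O(\rho^2)$.
5. Fade in the feedback $\nabla q(W_t)$ over one unit of time, and keep it afterwards. The fade moves $(W,S)$ by $O(\rho^2)$, so the remaining orbit is incoming.

As $\rho\to0$, the work in step 2 tends to the corresponding work from rest, and all other contributions tend to zero. Fix $\rho$ small. We obtain a smooth family of loops whose total work is negative at $\lambda=0$ and positive at $\lambda=1$.

### C.3 An embedded loop with zero work

Choose $b_0$ so that all the loops follow $q$, with $x<0$ and $\dot x>0$, on $[b_0,\infty)$. We will apply Lemma 1 twice, with
$$
a=-2,\qquad a'=-1,\qquad Z=\{0\}\cup W((-\infty,-2]).
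$$
After each application, blend the recorded signal back into the feedback $\nabla q(W_t)$ during $[b+1,b+2]$.

For a sufficiently small perturbation, the result is again a smooth family of loops, with the same signs of work at its ends. Uniform closeness of velocities, together with the local uniformity of (8), preserves
$$
x>0,\ \dot x>0\ \text{ on }(-\infty,-1],\qquad
x<0,\ \dot x>0\ \text{ on }[b_0,\infty). \tag{9}
$$

First take $b=b_0$. The signals are now nowhere zero, and there is $\delta>0$ such that $\|W_\lambda(t)\|>\delta$ on $[-1,b_0]$. Next choose $b\ge b_0+2$ so large that $\|W_\lambda(t)\|<\delta/2$ for all $t\ge b$. Apply the lemma again, preserving these two inequalities and the nonvanishing of the signals.

Every curve is now immersed and avoids zero. It is also injective. For $s<t\le-1$, this follows from (9). For $t\in[-1,b]$, it follows from Lemma 1. For $t>b$, use the sign of $x$ when $s\le-1$, the distance from zero when $-1\le s\le b_0$, and monotonicity when $s\ge b_0$.

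Total work is continuous in $\lambda$, so one of these loops has total work zero. For this loop,
$$
F_t=\int_{-\infty}^t\langle G_u,\dot W_u\rangle\,du
$$
equals $q(W_t)$ on both tails. Lemma 2 gives a smooth loss $g$, equal to $q$ near zero, on which the loop is a trajectory.

Let $\Lambda$ be the closure of this trajectory in $(W,S)$-space, and let $\Gamma$ be its projection to weight space. The two tails are tangent to $(e_1,0)$ from opposite sides. Hence $\Lambda$ is an invariant $C^1$ circle, and its projection is an embedding. The only critical point of $g$ on $\Gamma$ is zero.

At the equilibrium, the linearized flow has tangent rate zero and strictly negative normal rates. Every orbit in $\Lambda$ spends a uniformly bounded time outside any given neighborhood of that equilibrium. Thus $\Lambda$ satisfies the hypothesis of the persistence theorem.

### C.4 Removing the critical point

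We construct warped quadratics, up to translation, that converge to $g$ plus a constant on a fixed neighborhood of $\Gamma$.

Near zero, $\Gamma$ is a graph with $y=O(x^2)$ and $dy/dx=O(|x|)$. Along it, $dq/dx\le-x^2/2$. Fix a small $\ell>0$. Choose a smooth function $\omega(x)$, supported in $[-\ell,\ell]$ and equal to $x$ near zero. Take $\varepsilon_0>0$ sufficiently small relative to $\ell$ that
$$
x^2/2+\varepsilon\omega'(x)>0\qquad\text{for all }x\text{ and }0<\varepsilon\le\varepsilon_0. \tag{10}
$$
Then $v=q-\varepsilon_0\omega$ has $\partial_xv<0$, and $(v,y)$ is a global coordinate system. Define
$$
Q_j=\{|v|\le j\ell^3,\ \|y\|\le j\ell^{7/4}\},\qquad j=1,2.
$$
For small $\ell$ and $\varepsilon_0$, we have
$$
\{|x|\le\ell,\ \|y\|\le\ell^{7/4}\}\subset Q_1\subset Q_2\subset\{|x|\le2\ell\}.
$$
Moreover, $g=q$ near $Q_2$, and $\Gamma$ crosses $Q_2$ as a single graph over $v$ with $\|y\|=O(\ell^2)$.

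Let $\zeta(y)\in[0,1]$ be a smooth cutoff that equals one for $\|y\|\le\ell^{7/4}/2$ and zero for $\|y\|\ge\ell^{7/4}$. Put
$$
\hat g=g-\varepsilon_0\,\omega(x)\zeta(y/8).
$$
This function equals $v$ on $Q_2$ and has no critical point on $\Gamma\cup Q_2$. Smooth the graph inside $Q_1$ to obtain a smooth circle $\Gamma'$. By Lemma 4,
$$
\hat g+C=\tfrac12\|\Phi-c\|^2 \tag{11}
$$
on a neighborhood of $\Gamma'$.

We can enlarge this neighborhood to contain $Q_1$. In the coordinates $(v,y)$, take the vector field that moves $y$ linearly toward $\Gamma'$ while holding $v$ fixed, and cut it off between $Q_1$ and $Q_2$. Its flow preserves $\hat g$, fixes $\Gamma'$, and eventually carries $Q_1$ into the neighborhood where (11) holds. Compose $\Phi$ with this flow map. Identity (11) now holds near $\Gamma'\cup Q_1$, which contains $\Gamma$.

For $0<\varepsilon\le\varepsilon_0$, define
$$
f_\varepsilon=\tfrac12\|\Phi-c\|^2+(\varepsilon_0-\varepsilon)\,\omega(x)\zeta(y).
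$$
The added term is supported in $Q_1$. There, (10) gives
$$
\partial_xf_\varepsilon=-x^2-\big[\varepsilon_0(1-\zeta)+\varepsilon\zeta\big]\omega'(x)<0 .
$$
Following Moser (1965), integrate the vector field
$$
-\frac{\partial_\varepsilon f_\varepsilon}{\|\nabla f_\varepsilon\|^2}\,\nabla f_\varepsilon
$$
with $\varepsilon$ as time. It is smooth and supported in $Q_1$, and $f_\varepsilon$ is constant along its flow. Hence $f_\varepsilon=\frac12\|\Phi_\varepsilon-c\|^2$ for a compactly supported diffeomorphism $\Phi_\varepsilon$.

On a neighborhood of $\Gamma$ independent of $\varepsilon$,
$$
f_\varepsilon=g+C-\varepsilon\,\omega(x)\zeta(y). \tag{12}
$$
The unique critical point of $f_\varepsilon$ is $\Phi^{-1}(c)$. It is independent of $\varepsilon$ and lies outside $\Gamma$.

### C.5 The attracting periodic orbit

Take a Lyapunov function for $\Lambda$ and a small compact sublevel set $\mathcal N$. Choose it inside the neighborhood of the persistence theorem, with its projection lying where (12) holds and avoiding $\Phi^{-1}(c)$. On the outer half of this sublevel set, the Lyapunov derivative is uniformly negative. It remains so on $f_\varepsilon$ for small $\varepsilon$.

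Thus $\mathcal N$ is forward invariant. By persistence, all its orbits converge exponentially to an invariant circle $\Lambda_\varepsilon$ close to $\Lambda$.

For small $\varepsilon$, this circle contains no equilibrium. Otherwise, as $\varepsilon\to0$, such equilibria would tend to the only equilibrium of $\Lambda$, so their pairs $(S,G)$ would tend to zero. The Jacobian of $(S,G)\mapsto(\gamma,\varphi)$ at zero is invertible, because its Schur complement is $-P$. Its only nearby zero is therefore $(0,0)$. This contradicts $\nabla f_\varepsilon\ne0$ on $\mathcal N$.

Fix such an $\varepsilon$. The circle $\Lambda_\varepsilon$ is a periodic orbit. Since $\mathcal N$ is a neighborhood of $(W,S)=(0,0)$, it contains $U\times\{0\}$ for some nonempty open $U$. By compactness, $\|\nabla f_\varepsilon\|\ge c_0>0$ on $\mathcal N$.

A sufficiently short Euler step, with a sufficiently small gradient error, decreases the Lyapunov function on the outer half of $\mathcal N$. From the inner half, it cannot leave $\mathcal N$. This proves the discrete assertion. Finally, (1) is invariant under translation of the weights, so we may move $c$ to zero. ∎

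## D. PROOFS OF THEOREMS 2 AND 3

### D.1 Proof of Theorem 2

**Statements 1 and 2 are equivalent.** Statement 1 implies statement 2 because $R\ge0=R(0)$. Conversely, statement 2 and Lemma 3 show that every signal does nonpositive work from rest. Apply Proposition 1.

**Statement 1 implies statement 3.** Damping leaves the state equation unchanged and subtracts $\eta\int\|G\|^2$ from the work. Hence
$$
f(W_T)+\eta\int_0^T\|G_t\|^2\,dt\le f(W_0).
$$
Coercivity bounds $W$ and $G$, and (A1) keeps $S$ in a compact set. The solution therefore exists for all time, and $G_t$ is uniformly continuous. Since it is square integrable, it tends to zero.

**Statement 1 implies statement 4.** Let $B$ bound the gradient on $\{f\le f(W_0)\}$. Suppose inductively that $W_0,\dots,W_{n-1}$ lie in this set. Let $S_j$ be the Euler states. Let $\bar S_t$ be the exact response from rest to the signal equal to $G_j$ on $[jh,(j+1)h)$.

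On a fixed compact neighborhood of the states reachable with signals bounded by $B$, the one-step Euler error is at most $Ch^2(\|S_j\|+\|G_j\|)$. Propagating each error with (A1) gives
$$
\|S_j-\bar S_{jh}\|\le Ch^2\sum_{i<j}e^{-ch(j-i-1)}\big(\|S_i\|+\|G_i\|\big).
$$
This is $O(h)$, so for small $h$ the Euler states stay in that neighborhood. Applying the same comparison to the constant sequence zero gives
$$
\|\bar S_{jh}\|\le Ch\sum_{i<j}e^{-ch(j-i-1)}\|G_i\|.
$$
Write $\|z\|_h^2=h\sum_{j<n}\|z_j\|^2$. For small $h$, Young's convolution inequality yields
$$
\|S\|_h+\|\bar S\|_h\le C\|G\|_h,\qquad \|S-\bar S\|_h\le Ch\|G\|_h .
$$
Within each step, $\bar S$ changes by at most $Ch(\|\bar S_{jh}\|+\|G_j\|)$. Therefore $h\sum_{j<n}\langle G_j,\varphi(S_j,G_j)\rangle$ differs from the exact work by at most $Ch\|G\|_h^2$. The Taylor remainders of $f$ sum to at most the same order.

The exact work is nonpositive, so
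$$
f(W_n)-f(W_0)\le(Ch-\eta)\|G\|_h^2,
$$
where $C$ is independent of $n$ and $h$. For $Ch\le\eta/2$, this closes the induction and proves $\sum_j\|G_j\|^2<\infty$.

**Statements 3 and 4 each imply statement 1.** Suppose that statement 1 fails, and fix the signals $G^\pm$ of Appendix C.2. Their work keeps its sign for the damped optimizer when $\eta$ is small. Damping preserves (A1) and replaces $P$ by $P+\eta I$, so it also preserves (A2).

If $r\ge2$, the damped optimizer has $r=1$ and $J=-\eta I$, so it satisfies (A3). If $r=1$, the matrix $J-\eta I$ has rank at least four on any fixed compact set when $\eta$ is small. This is enough for Appendix C. For small $\rho$, its signals are bounded by $1+\max_\pm\|G^\pm\|_\infty$, and (A1) confines its states to a compact set independent of $\eta$.

The conclusions of Theorem 1 therefore hold for the damped optimizer, contradicting both statements. ∎

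### D.2 Proof of Theorem 3

A Hamiltonian with dissipation $\psi$ gives (6) immediately. Conversely, (6) and Lemma 3 imply that every signal satisfies
$$
\int_0^T\psi(G_t)\,dt\le-\min_{0\le t\le T}\mathcal A_t(0,G). \tag{13}
$$
Suppose that a signal violates (4). Let $A$ be its work from rest and let $D=\int\psi(G_t)\,dt$, so that $A+D>0$. We have $D>0$, since otherwise the signal vanishes almost everywhere and $A=0$.

Fix $0<\delta<A+D$. Repeat the signal $N$ times, separated by pauses with zero signal. The pauses do no work. By (A1), we can make them long enough that the running work of each copy is within $\delta$ of its running work from rest. Inequality (13) then gives
$$
ND\le N\max\{0,\delta-A\}+C,
$$
with $C$ independent of $N$. This is impossible for large $N$, because $D>\max\{0,\delta-A\}$. Hence (4) holds, and Proposition 1 supplies the Hamiltonian. ∎
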